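# Rankscore Inference for Support Vector Regression without Density Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rankscore test for support vector regression (SVR) and median regression yields error bars without estimating the error density. We determine how far it can do without assumptions on that density. We consider a scalar coefficient, a fixed number of regressors with three moments, and a negligible ℓ₁ penalty. The errors are continuous, independent of the regressors, and outside the SVR tube with probability bounded away from zero. The test is asymptotically valid for all such errors if and only if the tested regressor has a linear conditional mean given the controls. It is valid for all designs if and only if the mean score is linear near its zero up to a slowly varying factor. For a class of spherical designs we find the exact worst-case asymptotic size. A nominal 5% test of a quadratic term has size 23% with a uniform control and 100% with a Gaussian control.

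## 1 Introduction

This paper asks how much the rankscore test needs to assume about the distribution of the regression errors. Inverting this test is a standard way to obtain error bars in quantile regression (Gutenbrunner and Jurečková, 1992; Gutenbrunner et al., 1993). Bai, Ho, Pouliot and Shea (2019), henceforth BHPS, extend it to SVR with ℓ₁ regularization. Under homoskedasticity the error density cancels from the limiting distribution, so no bandwidth is needed.

These results still assume a positive and regular density. The simulations of BHPS suggest that the assumption might be unnecessary. In their restricted support model the errors avoid an interval around zero, like the margin in support vector classification. The median is then not even unique, yet the median rankscore test rejects between 5.0% and 5.7% of the time in their homoskedastic experiments.

The closest theory concerns estimation. Smirnov (1952) classifies the limit laws of sample quantiles. Knight (1998) and Rogers (2001) obtain nonstandard limits for median regression when the error distribution has a suitable local shape. Those results do not give the size of the rankscore test, and a worst-case analysis must also cover sequences of distributions with no local limit. Sign-based methods that need no density exist (Coudin and Dufour, 2009; Chernozhukov, Hansen and Jansson, 2009), but they treat a single coefficient by conservative projection.

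**Contribution** We give a necessary and sufficient condition on the design for validity under all errors in our class, and a necessary and sufficient condition on the errors for validity under all designs. For spherical designs satisfying a convexity condition, we compute the exact worst-case size and construct errors that approach it. To our knowledge the two characterizations and the size formula are new, including for median regression. They show that the correct size in the median regression experiment of BHPS is due to the linearity of their Gaussian design. An arbitrarily small quadratic perturbation of that design raises the worst-case asymptotic size to one.

Several ingredients are borrowed. That a correct model for the tested regressor can protect a score test is familiar from Robins, Mark and Newey (1992). Lemma A.3 adapts the convexity argument of Knight (1998). The covariance weights in Lemma A.1 are those of Yitzhaki (1996), and our use of Fourier transforms to detect nonlinearity follows Bierens (1982).

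**Outline** Section 2 describes the model. Section 3 states the main results. Section 4 evaluates them in examples, including the restricted support model. Section 5 concludes, and Appendix A contains the proofs.

## 2 Setup and Notation

We observe $n$ i.i.d. copies of $(Y,X,Z)$, where
$$Y=X'\beta+Z\gamma+U,\qquad X=(1,S')',\qquad S\in\mathbb R^k,\qquad Z\in\mathbb R .$$
The *design* is the distribution of $(X,Z)$. It does not change with $n$, and $k\ge1$.

**Assumption 2.1.** The vector $(X,Z)$ has finite third moments and a nonsingular second moment matrix. The error $U$ is independent of $(X,Z)$ and has a continuous distribution function $F$.

We normalize $E[S]=0$ and $E[SS']=I$. Let $\tilde Z$ be the residual from the population least squares regression of $Z$ on $X$, scaled to have variance one. We call the design *linear* if $E[\tilde Z|X]=0$, that is, if $E[Z|X]$ is linear in $X$.

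Fix a tube half-width $\epsilon\ge0$. Define the score $\psi(u)=\operatorname{sign}(u)I\{|u|>\epsilon\}$ and the mean score
$$m(t)=-E[\psi(U-t)]=F(t+\epsilon)+F(t-\epsilon)-1 .$$
The function $m$ is continuous and nondecreasing, with limits $\pm1$. By absorbing a constant into the intercept we may take $m(0)=0$. Put $p=P\{|U|>\epsilon\}$.

Fix any $p_0\in(0,1)$. Let $\mathcal F$ be the set of continuous $F$ with $m(0)=0$ and $p\ge p_0$, and let $\mathcal F_s$ consist of its members that are symmetric about zero. When $\epsilon=0$, $\mathcal F$ contains every continuous distribution with median zero.

To test $H_0:\gamma=\gamma_0$, let $\hat\beta_n$ solve
$$\min_b\ \sum_{i=1}^n\max\{0,|Y_i-Z_i\gamma_0-X_i'b|-\epsilon\}+\lambda_n\|b\|_1 ,$$
and let $\hat u_i$ be the residuals. Write $\mathbf X_n$ and $\mathbf Z_n$ for the stacked regressors. Any dual solution $\hat a\in[-1,1]^n$ satisfies
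$$\|\mathbf X_n'\hat a\|_\infty\le\lambda_n,\qquad \hat a_i=\psi(\hat u_i)\ \text{ whenever }|\hat u_i|\ne\epsilon. \tag{1}$$
Thus $\lambda_n$ is scaled as in the dual program of BHPS. Any measurable choice of solutions is allowed.

**Assumption 2.2.** $\lambda_n=o(\sqrt n)$.

Assumptions 2.1 and 2.2 are maintained throughout. The proofs use the penalty only through $\mathbf X_n'\hat a=o(\sqrt n)$, so normalizing $S$ loses no generality. The next assumption is needed only for the exact size formulas.

**Assumption 2.3.** $S$ is spherically symmetric, $E[\tilde Z|S]$ depends only on $\|S\|$, and $E[\tilde Z|S_1]=r(S_1)$ for an even convex function $r:\mathbb R\to\mathbb R$, where $S_1$ is the first coordinate of $S$.

For $k=1$, this holds whenever $S$ is symmetric and $E[Z|S]$ is a linear function plus an even convex function.

## 3 Inference

The rankscore statistic of BHPS is
$$T_n=\frac{\mathbf Z_n'\hat a}{\sqrt{\hat p_n\,\mathbf Z_n'\mathbf M_n\mathbf Z_n}},\qquad \hat p_n=\frac1n\sum_{i=1}^nI\{|\hat u_i|\ge\epsilon\},$$
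where $\mathbf M_n$ projects on the orthogonal complement of the columns of $\mathbf X_n$. For $\alpha\in(0,1)$, the test rejects when $|T_n|>z_{1-\alpha/2}$. With $\epsilon=\lambda_n=0$ it is the median regression rankscore test.

Let $\pi_n(F)$ be the rejection probability under $H_0$, and define
$$\mathrm{Size}(\mathcal F)=\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}\pi_n(F),$$
and likewise $\mathrm{Size}(\mathcal F_s)$.

Our first result identifies the designs that need no density assumption. A single error distribution defeats all the others. Let $F_*\in\mathcal F_s$ have a bounded density $f_*$ such that, for some $c>0$ and all small $t\neq0$,
$$f_*(\pm\epsilon+t)=c\,(2+\sin\log|t|+\cos\log|t|). \tag{2}$$
This density is bounded away from zero near $\pm\epsilon$.

**Theorem 3.1.**

(a) *If the design is linear, then under $H_0$, $T_n\xrightarrow{d}N(0,1)$ along every sequence $F_n\in\mathcal F$. Hence $\mathrm{Size}(\mathcal F)=\alpha$.*

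(b) *If the design is not linear, then $\liminf_n\pi_n(F_*)>\alpha$.*

**Remark 3.1.** For $\epsilon>0$, we can take $f_*$ positive everywhere and smooth except at $\pm\epsilon$. It then satisfies Assumptions 2.1 and 2.2 of BHPS, whose smoothness condition is placed at the median. Their Theorem 3.1 therefore needs a condition at the edges of the tube. The next result gives the weakest such condition in our model. ■

**Theorem 3.2.** *For fixed $F\in\mathcal F$, the following are equivalent.*

(a) *For every design, $T_n\xrightarrow{d}N(0,1)$ under $H_0$.*

(b) *$\limsup_n\pi_n(F)\le\alpha$ when $S$ is uniform on three equally spaced points of the line and $Z=S^2$.*

(c) *$m(t)>0$ for $t>0$, and $m(xt)/m(t)\to x$ as $t\downarrow0$ for every $x\in\mathbb R$.*

**Remark 3.2.** For $\epsilon=0$, condition (c) allows densities that behave near zero like $\log(1/|u|)$ or $1/\log(1/|u|)$. It excludes a jump at zero and every nonzero power of $|u|$. For $\epsilon>0$ and symmetric errors, $m(t)=F(\epsilon+t)-F(\epsilon-t)$, so a finite jump of the density at $\epsilon$ is harmless. ■

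We next measure how badly the test can fail. Define
$$\Lambda=\sup_{u,t}\frac{|E[\tilde Z\,I\{u'S>t\}]|}{E[u'S\,I\{u'S>t\}]}\in[0,\infty],$$
where the supremum is over unit vectors $u$ and numbers $t$ with $0<P\{u'S>t\}<1$. Let $N$, $A_0\in\mathbb R$ and $A_1\in\mathbb R^k$ be independent standard normal, and write $A=(A_0,A_1)$. Put
$$\Psi(x)=P\{|N+x|>z_{1-\alpha/2}\},\qquad \Psi(\infty)=1.$$
Note that $\Psi(0)=\alpha$ and that $\Psi$ is strictly increasing in $|x|$. The main result is as follows.

**Theorem 3.3.**

(a) *For every design, $\mathrm{Size}(\mathcal F)\le P\{|N|+\Lambda\|A_1\|>z_{1-\alpha/2}\}$. If $E[\tilde Z|X]$ is bounded, then $\Lambda<\infty$.*

(b) *Suppose Assumption 2.3 holds, and let $R\in(0,\infty]$ be the essential supremum of $S_1$. Then $\Lambda=\lim_{w\uparrow R}r(w)/w$ and*
$$\mathrm{Size}(\mathcal F)=E\,\Psi(\Lambda\|A_1\|).$$

(c) *If, in addition, either $R=\infty$ or $|r(0)|\le r(R)$, then*
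$$\mathrm{Size}(\mathcal F_s)=E\,\Psi\big(\Lambda\min\{\|A_1\|,R|A_0|\}\big).$$

**Remark 3.3.** The sizes do not depend on $\epsilon$, so no fixed tube protects against the worst case. Part (c) is also unchanged if $\mathcal F_s$ is restricted to smooth, everywhere positive densities. Indeed, the distributions in our lower bound have densities and satisfy $p>p_0$. Convolving the $n$th one with a sufficiently narrow Gaussian changes $\pi_n$ by less than $1/n$. ■

Since $\alpha$ is arbitrary, part (b) also gives the exact correction to the error bars. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.1.** *Suppose Assumption 2.3 holds with $k=1$. For $c>0$, let $C_n=\{\gamma_0:|T_n|\le c\}$. Then*
$$\liminf_{n\to\infty}\inf_{F\in\mathcal F}P\{\gamma\in C_n\}=2\Phi\big(c/\sqrt{1+\Lambda^2}\big)-1 .$$
*The smallest uniformly valid critical value is thus $z_{1-\alpha/2}\sqrt{1+\Lambda^2}$. If $\Lambda=\infty$, no finite critical value is valid.*

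## 4 Examples

Table 1 evaluates Theorem 3.3 with one control. The entries come from the formulas and are not simulated.

**Table 1: Worst-Case Asymptotic Size of the Nominal 5% Test**

| $S$ | $Z$ | $\Lambda^2$ | $\mathrm{Size}(\mathcal F)$ | $\mathrm{Size}(\mathcal F_s)$ |
|---|---|---|---|---|
| Gaussian | jointly Gaussian with $S$ | $0$ | 0.05 | 0.05 |
| Uniform on three equally spaced points | $S^2$ | $1/3$ | 0.09 | not determined |
| Uniform on an interval | $S^2$ | $5/3$ | 0.23 | 0.16 |
| Gaussian | $\lvert S\rvert$ | $\pi/(\pi-2)$ | 0.31 | 0.31 |
| Gaussian | $S^2$ | $\infty$ | 1 | 1 |
| Gaussian | first row plus $\eta S^2$, any $\eta>0$ | $\infty$ | 1 | 1 |

The worst-case errors in the table change with $n$. The restricted support model of BHPS gives large distortions with a fixed distribution. Write $x_+=\max\{x,0\}$.

**Theorem 4.1.** *Suppose $U$ has a bounded symmetric density that vanishes on $(-\Delta,\Delta)$ and has a positive right limit at $\Delta$, where $\Delta>\epsilon$. Suppose $S$ has a positive density on $\mathbb R^k$. Then under $H_0$, $T_n\xrightarrow{d}N-h(A)$, where*
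$$h(y)=\operatorname{sign}(y_0)\,E[\tilde Z(X'\delta)_+]\quad\text{and }\delta\text{ solves}\quad E[X(X'\delta)_+]=\operatorname{sign}(y_0)\,y .$$
*The limiting rejection probability equals $\alpha$ if the design is linear and exceeds $\alpha$ otherwise.*

For example, let $S\sim N(0,I_k)$ and $Z=\|S\|^2$. Then
$$|h(A)|=\frac{|E[(S_1^2-1)v(S_1)]|}{\sqrt{2k}}$$
for a function $v\ge0$ with $E[v(S_1)]=|A_0|$ and $E[S_1v(S_1)]=\|A_1\|$. The Cauchy–Schwarz inequality gives
$$|h(A)|\ge\frac{\|A_1\|^2/|A_0|-|A_0|}{\sqrt{2k}} .$$
The limiting null distribution therefore has no first moment, and the limiting rejection probability tends to one as $k\to\infty$.

The two tests simulated by BHPS are thus valid under symmetric restricted support for different reasons. The median test is protected by the linear design, through Theorem 3.1. The SVR test sets $\epsilon$ exactly equal to $\Delta$, so Theorem 3.2 protects it in every design. That protection is lost for every $\epsilon<\Delta$.

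## 5 Conclusion

Homoskedasticity removes the error density from the rankscore statistic, but it removes the need for density assumptions only in linear designs. For validity in all designs, condition (c) of Theorem 3.2 is exactly what is required. We found the worst-case size under Assumption 2.3. For other designs we have only the bound in Theorem 3.3(a), which we do not claim to be sharp.

## Appendix A Proofs

We work under $H_0$ and write $\hat\delta=\hat\beta_n-\beta$. The distribution $F$, and hence $m$ and $p$, may depend on $n$. Constants $C$ do not. Define
$$M_n=\sqrt{n/p}\;m,\qquad \Gamma_n(\delta)=E[XM_n(X'\delta)],\qquad H_n(\delta)=E[\tilde ZM_n(X'\delta)].$$

Let $\mathcal G$ be the set of increasing bijections $g$ of $\mathbb R$ such that $g(0)=0$ and both $g$ and $g^{-1}$ are Lipschitz. For $g\in\mathcal G$, the map $\delta\mapsto E[Xg(X'\delta)]$ is the Lipschitz gradient of a strongly convex function, and so is a homeomorphism of $\mathbb R^{k+1}$. Denote its inverse by $\delta(y)$, and define the continuous function
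$$h_g(y)=E[\tilde Zg(X'\delta(y))].\tag{3}$$

### A.1 Proof of Theorem 3.1

(a) In a linear design $H_n\equiv0$, so the claim follows from Lemma A.2.

(b) By (2), $m(t)=2ct(2+\sin\log|t|)$ near zero, and $m$ is Lipschitz. Put $b_n=\sqrt{p/n}/(2c)$. Choose a subsequence along which $\pi_n(F_*)$ tends to its lower limit and $\log b_n\to\vartheta$ modulo $2\pi$. Then
$$M_n(b_nt)\to g(t)=t\{2+\sin(\log|t|+\vartheta)\},$$
and $g\in\mathcal G$ because $|g'-2|\le\sqrt2$. By Lemma A.3 the lower limit is $E\Psi(h_g(A))$. This exceeds $\alpha$ unless $h_g\equiv0$.

Suppose $h_g\equiv0$, so that $E[\tilde Zg(X'\delta)]=0$ for all $\delta$. Apply this at $\delta$ and at $e^{\pi/2}\delta$, and use $E[\tilde ZX]=0$. With $\mathrm i=\sqrt{-1}$, we obtain
$$E\big[\tilde Z\,(X'\delta)\,|X'\delta|^{\mathrm i}\big]=0\quad\text{for all }\delta .$$
Fix $u\in\mathbb R^k$ and define the finite signed measure $\mu(B)=E[\tilde ZI\{u'S\in B\}]$. Take $X'\delta=a-u'S$ and differentiate in $a$. This gives $\mu*\kappa=0$ almost everywhere, where $\kappa(t)=|t|^{\mathrm i}$.

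Wiener's theorem states that if $\omega\in L^1$, $\kappa\in L^\infty$ and $\omega*\kappa=0$, then the Fourier transform $\hat\omega$ vanishes on the support of the distribution $\hat\kappa$ (Rudin, 1991, Theorem 9.3). Since $\kappa(xt)=|x|^{\mathrm i}\kappa(t)$, that support is invariant under multiplication by any $x\ne0$. It is not contained in $\{0\}$, because $\kappa$ is not a polynomial. It is therefore $\mathbb R$.

Taking $\omega$ to be $\mu$ convolved with a Gaussian density shows that $\hat\mu=0$. Hence $E[\tilde Ze^{\mathrm iu'S}]=0$ for all $u$, and the design is linear. ■

### A.2 Proof of Theorem 3.2

Clearly (a) implies (b). For $n\ge2$, choose $b_n>0$ with $M_n(b_n)=1$.

*(c) implies (a).* We have $b_n\to0$ and $M_n(b_nx)=m(b_nx)/m(b_n)\to x$. Condition (c) gives $m(2t)\le4m(t)$ for small $t>0$, and $|m(-t)|\le Cm(t)$ for all $t>0$. Iterating the first inequality and using $|m|\le1$ yields $|M_n(b_nx)|\le C(1+x^2)$. Lemma A.3 applies with $g(x)=x$, for which $h_g=0$.

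*(b) implies (c).* The three-point design satisfies Assumption 2.3 with $R<\infty$. Every limit $h$ in Lemma A.6 satisfies $E\Psi(h(A))\le\alpha$, so $H_n(\hat\delta)\xrightarrow{P}0$.

We claim that $H_n(\delta_n)\to0$ for every nonrandom sequence with $\Gamma_n(\delta_n)$ bounded. Suppose instead that, along a subsequence, $\Gamma_n(\delta_n)$ converges and $H_n(\delta_n)\ge\eta>0$. By Lemma A.2, with probability bounded away from zero, $\Gamma_n(\hat\delta)$ is within any prescribed distance of $\Gamma_n(\delta_n)$ and has a larger first coordinate. Inequality (8) below then gives $H_n(\hat\delta)\ge\eta/2$, a contradiction. If $H_n(\delta_n)\le-\eta$, use a smaller first coordinate.

In this design $H_n$ is a multiple of a second difference of $M_n$. The claim therefore says that
$$M_n(s_n)+M_n(t_n)-2M_n\Big(\frac{s_n+t_n}2\Big)\to0\tag{4}$$
whenever $M_n(s_n)$ and $M_n(t_n)$ are bounded.

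Fix $K>1$, and choose $s_n,t_n$ with $M_n(s_n)=-K$ and $M_n(t_n)=K$. Let $\ell_n$ be the affine function that agrees with $M_n$ at these points. Applying (4) at successive dyadic subdivision points and using monotonicity gives
$$\sup_{[s_n,t_n]}|M_n-\ell_n|\to0 .$$
Thus $\ell_n(0)\to0$ and $\ell_n(b_n)\to1$, so $\ell_n(xb_n)\to x$. For $|x|<K$ it follows that eventually $xb_n\in[s_n,t_n]$, and that $M_n(xb_n)\to x$. Since $K$ is arbitrary, this holds for all $x$, and by monotonicity it holds locally uniformly.

The sequence $b_n$ decreases to a zero of $m$. If that zero were positive, $M_n(b_n/2)$ would eventually vanish. Hence $b_n\downarrow0$, and $m>0$ on $(0,\infty)$. Finally, for $t\in[b_{n+1},b_n]$ we have $M_n(t)\to1$, and so $t/b_n\to1$. Therefore $m(xt)/m(t)=M_n(xt)/M_n(t)\to x$. ■

### A.3 Proof of Theorem 3.3 and Corollary 3.1

(a) Write $X'\delta=a+bu'S$ with $b\ge0$ and $\|u\|=1$. Lemma A.1, applied to $v(w)=M_n(a+bw)$, gives
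$$|H_n(\delta)|\le\Lambda\,\|E[SM_n(X'\delta)]\|\tag{5}$$
when $\Lambda<\infty$. The size bound follows from Lemma A.2, and is trivial when $\Lambda=\infty$.

Now use the notation of Lemma A.1. We have $J(t)\ge c_0P\{W>t\}$ for $t\ge0$, and $J(t)\ge c_0P\{W\le t\}$ for $t<0$. If $|E[\tilde Z|X]|\le C$, then $|J_Z(t)|$ is at most $C$ times either probability. Hence $\Lambda\le C/c_0$.

(b), (c) Lemma A.5 identifies $\Lambda$.

*Upper bounds.* We may assume $\Lambda<\infty$. Take a subsequence of sample sizes and distributions along which $\pi_n$ tends to the size. By Lemmas A.2 and A.6, the size equals $E\Psi(h(A))$ for some $h$. By (5), $|h(A)|\le\Lambda\|A_1\|$. This suffices for (b), and for (c) when $R=\infty$.

Suppose the errors are symmetric and $R<\infty$. Then $M_n$ is odd, so
$$v(w)+v(-w)=M_n(bw+a)-M_n(bw-a)$$
does not change sign as $w$ varies. Since $r$ is even and $S_1$ is symmetric,
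$$|E[r(S_1)v(S_1)]|\le\max_{|w|\le R}|r(w)|\cdot|E[v(S_1)]|=\Lambda R\,|E[v(S_1)]| .$$
Thus also $|h(A)|\le\Lambda R|A_0|$.

*Lower bounds.* By Lemma A.4, $\mathrm{Size}(\mathcal F_s)\ge E\Psi(h_{g_K}(A))$ for the odd functions $g_K$ of Lemma A.7. Fatou's lemma gives the lower bound in (c).

For (b), fix $s\in\mathbb R$ and let $g(t)=g_K(t+g_K^{-1}(s))-s$. Then $g\in\mathcal G$ and $h_g(y_0,y_1)=h_{g_K}(y_0+s,y_1)$. The same argument gives
$$\mathrm{Size}(\mathcal F)\ge E\Psi\big(\Lambda\min\{\|A_1\|,R|A_0+s|\}\big).$$
Let $s\to\infty$.

The corollary follows because, for $k=1$ and $\Lambda<\infty$, $E\Psi(\Lambda|A_1|)=P\{|N+\Lambda A_1|>z_{1-\alpha/2}\}$. For $\Lambda=\infty$ the size is one at every critical value. ■

### A.4 Proof of Theorem 4.1

Here $p=1$. The function $m$ is odd and Lipschitz, vanishes on $[-(\Delta-\epsilon),\Delta-\epsilon]$, and has a right derivative $d>0$ at $\Delta-\epsilon$. Hence
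$$M_n\big(\Delta-\epsilon+t/(d\sqrt n)\big)\to t_+,$$
and the left side is bounded in absolute value by $C|t|$.

Let $y_0>0$. The convex function $\frac12E[(X'\delta)_+^2]-y'\delta$ tends to infinity along every ray. Its growth is linear when $\delta$ is a negative multiple of $e_1=(1,0,\dots,0)'$, and quadratic otherwise. It therefore has a minimizer. At a minimizer $E[(X'\delta)_+]=y_0>0$, so the Hessian $E[XX'I\{X'\delta>0\}]$ is positive definite. The minimizer is thus unique and continuous in $y$.

Lemma A.3 applies for $y_0>0$, and its mirror image applies for $y_0<0$. This proves the limit law.

The limiting rejection probability $E\Psi(h(A))$ equals $\alpha$ only if $h$ vanishes on $\{y_0>0\}$, and is otherwise larger. If $h$ vanishes there, then $E[\tilde Z(u'S-t)_+]=0$ for all $u\ne0$ and all $t$. Taking right derivatives in $t$ gives $E[\tilde ZI\{u'S>t\}]=0$. Hence $E[\tilde Ze^{\mathrm iu'S}]=0$ for all $u$, and the design is linear. Conversely, $h=0$ in a linear design. ■

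### A.5 Auxiliary Lemmas

**Lemma A.1.** *Let $W=u'S$ with $\|u\|=1$. Put $J(t)=E[WI\{W>t\}]\ge0$ and $J_Z(t)=E[\tilde ZI\{W>t\}]$. Let $v$ be continuous, nondecreasing, and either bounded or Lipschitz. Then*
$$E[Wv(W)]=\int J\,dv,\qquad E[\tilde Zv(W)]=\int J_Z\,dv,$$
*and, with $C$ depending only on the design,*
$$|v(0)|+E|v(W)|+E|Wv(W)|\le C\big(|E[v(W)]|+E[Wv(W)]\big).\tag{6}$$

PROOF OF LEMMA A.1. The identities follow from Fubini's theorem and
$$v(W)-v(0)=\int\big(I\{W>t\}-I\{0>t\}\big)\,dv(t).$$
Let $c_0=\min_{\|u\|=1}E[(u'S)_+]$, which is positive by compactness. On each of the events $\{W>0\}$ and $\{W<0\}$, the variable $|v(W)-v(0)|$ is nondecreasing in $|W|$, and the conditional mean of $|W|$ is at least $c_0$. Chebyshev's association inequality gives
$$E[Wv(W)]=E\big[|W|\,|v(W)-v(0)|\big]\ge c_0E|v(W)-v(0)| .$$
Together with $|v(0)|\le|E[v(W)]|+E|v(W)-v(0)|$, this yields (6). ■

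**Lemma A.2.** *Let $V=(X',\tilde Z)'$ and $(A_n',B_n)'=(np)^{-1/2}\sum_iV_i\psi(U_i)$. Along every sequence in $\mathcal F$, $(A_n,B_n)\xrightarrow{d}(A,N)$ and*
$$\Gamma_n(\hat\delta)=A_n+o_P(1),\qquad T_n=(1+o_P(1))\{B_n-H_n(\hat\delta)\}+o_P(1).$$

PROOF OF LEMMA A.2. The first claim is Lyapunov's theorem, since $E[VV']=I$. Define
$$\mathbb G_n(\delta)=n^{-1/2}\sum_i\big\{V_i\psi(U_i-X_i'\delta)+E[Vm(X'\delta)]\big\}.$$
Each coordinate of $V\psi(U-X'\delta)$ is a fixed function times a difference of half-space indicators. The class thus has polynomial uniform covering numbers and a square-integrable envelope whose law does not depend on $F$. For such a class, uniformly in $F$, the supremum of the empirical process is $O_P(1)$ and the process is asymptotically equicontinuous in the $L^2$ semimetric (van der Vaart and Wellner, 1996, Theorems 2.8.2, 2.8.3 and 2.14.1).

Almost surely, at most $k+1$ residuals equal $\pm\epsilon$. Otherwise a linear dependence among $k+2$ of the $X_i$ would force a linear relation among their errors, which has probability zero given the regressors. Since $\max_i\|V_i\|=o_P(\sqrt n)$, (1) gives
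$$n^{-1/2}\sum_iV_i\hat a_i=\mathbb G_n(\hat\delta)-\sqrt p\,\big(\Gamma_n(\hat\delta)',H_n(\hat\delta)\big)'+o_P(1).\tag{7}$$
The first $k+1$ coordinates of the left side are $o(1)$. Hence $\Gamma_n(\hat\delta)=O_P(1)$.

By monotonicity of $\psi$ and (6), for every $\delta$,
$$E|\psi(U-X'\delta)-\psi(U)|=E|m(X'\delta)|\le Cn^{-1/2}\|\Gamma_n(\delta)\| .$$
The scores are therefore consistent, whether or not $\hat\beta_n$ is. Hölder's inequality and equicontinuity give $\mathbb G_n(\hat\delta)=\mathbb G_n(0)+o_P(1)$. The uniform law of large numbers for half-spaces gives $\hat p_n-p=o_P(1)$.

Finally, $Z-\sigma\tilde Z$ is linear in $X$ for some $\sigma>0$. Thus $\mathbf Z_n'\hat a=\sigma\sum_i\tilde Z_i\hat a_i+o(\sqrt n)$ and $n^{-1}\mathbf Z_n'\mathbf M_n\mathbf Z_n\xrightarrow{P}\sigma^2$. The claims follow from (7). ■

**Lemma A.3.** *Suppose that for some $c_n$ and $b_n>0$, the functions $g_n(t)=M_n(c_n+b_nt)$ converge pointwise to a continuous $g$, with $|g_n(t)|\le C(1+t^2)$. Suppose $E[Xg(X'\delta)]=y$ has a unique solution $\delta(y)$, and define $h(y)$ by (3). Then $\Gamma_n(\delta_n)\to y$ implies $H_n(\delta_n)\to h(y)$.*

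*If these conditions hold for almost every $y$, with $(c_n,b_n,g)$ allowed to depend on the sign of $y_0$, then $T_n\xrightarrow{d}N-h(A)$ and $\pi_n\to E\Psi(h(A))$.*

PROOF OF LEMMA A.3. Write $\delta_n=c_ne_1+b_n\eta_n$. Then $\eta_n$ minimizes the convex function
$$\eta\mapsto E\Big[\int_0^{X'\eta}g_n(t)\,dt\Big]-\Gamma_n(\delta_n)'\eta .$$
These functions converge pointwise to a convex function whose unique minimizer is $\delta(y)$. Hence $\eta_n\to\delta(y)$. By monotonicity $g_n\to g$ locally uniformly, and dominated convergence gives $H_n(\delta_n)\to h(y)$.

For the last claim, take a weakly convergent subsequence of $(\Gamma_n(\hat\delta),B_n,H_n(\hat\delta))$, allowing the last coordinate to be infinite in the limit. Apply Lemma A.2 and the first claim to an almost sure representation. ■

**Lemma A.4.** *For each $g\in\mathcal G$ there are $F_n\in\mathcal F$, with densities and with $p>p_0$, such that $\pi_n(F_n)\to E\Psi(h_g(A))$. If $g$ is odd, they can be taken symmetric.*

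PROOF OF LEMMA A.4. Fix $p\in(p_0,1)$ if $\epsilon>0$, and $p=1$ if $\epsilon=0$. For a sufficiently small fixed $\eta>0$, set
$$f_n(\pm\epsilon+t)=\tfrac12\sqrt p\,g'(\sqrt n\,t),\qquad|t|\le\eta .$$
Complete $f_n$ to a density, bounded uniformly in $n$, with mass $p/2$ on each of $(\epsilon,\infty)$ and $(-\infty,-\epsilon)$. This can be done symmetrically if $g$ is odd. Then $M_n(t/\sqrt n)=g(t)$ for $|t|\le\eta\sqrt n$, and $|M_n(t/\sqrt n)|\le C|t|$ everywhere. Apply Lemma A.3. ■

In the remaining lemmas Assumption 2.3 holds and $W=S_1$. We abbreviate $E[r(W)v(W)]$ to $E[rv]$, and similarly for other expectations.

**Lemma A.5.**

(a) *For a unit vector $u$ and $v$ as in Lemma A.1, $E[Sv(u'S)]=uE[Wv]$ and $E[\tilde Zv(u'S)]=E[rv]$.*

(b) *We have $\Lambda=\lim_{w\uparrow R}r(w)/w$, and for $0<t<R$,*
$$\max\{0,r(t)/t\}\le J_Z(t)/J(t)\le\Lambda .$$
*Outside a countable set, $J$ is even and $J_Z$ is odd.*

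PROOF OF LEMMA A.5. Part (a) and the parity statements follow from symmetry and $E[W]=E[r]=0$. Since $r$ is even and convex, it is nondecreasing in $|w|$ and $r(0)\le0$. Hence $r(w)/w$ is nondecreasing on $(0,\infty)$. Call its limit at $R$ $\Lambda_*$.

For $t\ge0$, association gives $J_Z(t)=\frac12E[rI\{|W|>t\}]\ge0$. On $\{W>t\}$ we have $r(W)\le\Lambda_*W$ and, if $t>0$, $r(W)\ge Wr(t)/t$. This proves the inequalities with $\Lambda_*$ in place of $\Lambda$. Negative $t$ follow by symmetry and one-sided limits. Letting $t\uparrow R$ shows that $\Lambda=\Lambda_*$. ■

The next lemma shows that the distortion $H_n(\hat\delta)$ is asymptotically independent of $B_n$, even when the errors have no local limit.

**Lemma A.6.** *Suppose $\Lambda<\infty$, and take any sequence in $\mathcal F$. Every subsequence has a further subsequence along which*
$$(\Gamma_n(\hat\delta),B_n,H_n(\hat\delta))\xrightarrow{d}(A,N,h(A))$$
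*for some measurable $h$.*

PROOF OF LEMMA A.6. Let $\bar r$ agree with $r$ on $[-s,s]$ and continue linearly outside it, with slopes $\pm L$, where $L=r'(s+)$. Then $\bar r$ is even and $L$-Lipschitz, and $\bar r(w)\ge L|w|-C_0$ for some $C_0\ge0$. If $R<\infty$ take $s=R$, so that $\bar r=r$ on the support of $W$.

Consider $v_j(w)=M_n(a_j+b_jw)$ for $j=1,2$, and put $D=v_2-v_1$. We claim that
$$E[D]\ge0\quad\Longrightarrow\quad E[\bar rD]\ge-C_0E[D]-L|E[WD]| .\tag{8}$$
Because $M_n$ is monotone, $D$ has weakly the sign of an affine function. If that function is constant, then $D\ge0$ almost surely and (8) is clear. Otherwise, reflecting $W$ if necessary, $(w-w_0)D(w)\ge0$ for some $w_0$ and all $w$. The function $\bar r(w)+Lw$ is nondecreasing, so
$$E[(\bar r+LW)D]\ge(\bar r(w_0)+Lw_0)E[D]\ge-C_0E[D].$$
This proves (8).

Now write $X'\hat\delta=\hat c+\hat b\hat u'S$ with $\hat b\ge0$ and $\|\hat u\|=1$. Let $\bar H_n=E[\bar rv]$, evaluated at $v(w)=M_n(\hat c+\hat bw)$. By Lemmas A.2 and A.5,
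$$(E[v],E[Wv])\xrightarrow{d}(A_0,\|A_1\|).$$
By (6), $\bar H_n$ and $H_n(\hat\delta)$ are tight. Pass to a joint weak limit $(A,N,\bar H,H)$.

Apply (8) to two independent samples and use the portmanteau theorem. It follows that any two points $(y_0,\rho,x)$ and $(y_0^*,\rho,x^*)$ in the support of $(A_0,\|A_1\|,\bar H)$ with $y_0^*>y_0$ satisfy
$$x^*+C_0y_0^*\ge x+C_0y_0 .$$
For each $\rho$, there are therefore only countably many $y_0$ above which the support contains more than one value of $x$. Since $A_0$ is continuous and independent of $A_1$, $\bar H$ is almost surely a function of $A$.

If $R<\infty$, then $H=\bar H$ and we are done. If $R=\infty$, then $|r(w)-\bar r(w)|\le(\Lambda-L)|w|$, so (6) gives $|H-\bar H|\le C(\Lambda-L)\|A\|$. Use a diagonal subsequence over integers $s\to\infty$, for which $L\to\Lambda$. Then $H$ is also a function of $A$. ■

The final lemma constructs the least favorable errors. They push the variation of the fitted mean score to the ends of the support of $W$, where $|J_Z|/J$ is largest.

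**Lemma A.7.** *Let $g_K\in\mathcal G$ be the odd function whose inverse has derivative $e^{-K|x|}$ for $|x|\le\sqrt K$ and derivative one elsewhere. If $y_0\neq0$ and $y_1\ne0$, then*
$$\liminf_{K\to\infty}|h_{g_K}(y_0,y_1)|\ge\Lambda\min\{\|y_1\|,R|y_0|\}.$$

PROOF OF LEMMA A.7. By symmetry take $y_0>0$, and put $\rho=\|y_1\|$. By Lemma A.5, $h_{g_K}(y)=E[rv]$, where
$$v(w)=g_K(a+bw),\qquad b>0,\qquad E[v]=y_0,\qquad E[Wv]=\rho .$$
Since $g_K$ is odd and increasing, $a>0$ and $v(0)>0$.

*Step 1: $v$ becomes flat inside $(-R,R)$.* Fix $0<s<R$. By (6), $v(0)$ is bounded in $K$. Since $\int J\,dv=\rho$ and $J$ is bounded away from zero on $[-s,s]$, $v$ is bounded on that interval uniformly in $K$. For large $K$, therefore, $|v|<\sqrt K$ there.

If $|w|<s$ and $v(w)\ge0$, then
$$b(s-w)=\int_{v(w)}^{v(s)}e^{-Kx}\,dx\le\frac{e^{-Kv(w)}}K .$$
If $v(w)<0$, argue in the same way with $-s$. In both cases
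$$v'(w)=be^{K|v(w)|}\le\frac1{K(s-|w|)} .\tag{9}$$
The measure $J\,dv$ has total mass $\rho$, and by (9) its mass leaves every compact subset of $(-R,R)$.

Let $\nu_+$ and $\nu_-$ be its masses on the positive and negative half-lines. We have
$$E[v]=v(0)+\int_0^\infty P\{W>t\}\,dv(t)-\int_{-\infty}^0P\{W\le t\}\,dv(t).$$
The ratio $P\{W>t\}/J(t)$ is bounded on $[0,R)$ and tends to $1/R$ as $t\uparrow R$. Hence
$$y_0=v(0)+(\nu_+-\nu_-)/R+o(1).\tag{10}$$
It suffices to treat subsequences along which $v(0)\to c\ge0$.

*Step 2: the case $c=0$.* By (10), $R<\infty$ and $\nu_+-\nu_-\to Ry_0$. Lemma A.5(b) gives
$$E[rv]=\int J_Z\,dv=\Lambda(\nu_+-\nu_-)+o(1)\to\Lambda Ry_0 .$$

*Step 3: the case $c>0$.* By (9),
$$\frac ab=\frac{e^{Kv(0)}-1}{Kv'(0)}\ge s\,(e^{Kv(0)}-1)\ge K$$
for large $K$. On $[-K,0]$ we thus have $0\le v\le v(0)$, and so $v'\le v'(0)$.

On $(-\infty,-K)$, both $J$ and $|J_Z|$ are at most $1/K$, because $E[W^2]=1$ and $E|W\tilde Z|\le1$. The part of $dv$ on which $|v|\le\sqrt K$ has mass at most $2\sqrt K$, and elsewhere $v'=b\le v'(0)$. Also $\int(J+|J_Z|)\,dt\le2$. Therefore
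$$\int_{-\infty}^0(J+|J_Z|)\,dv\le2v'(0)+\frac4{\sqrt K}\to0 .$$
Together with Step 1, this gives $\int_t^\infty J\,dv\to\rho$ for every $0<t<R$. By Lemma A.5(b), $\liminf E[rv]\ge\rho\,r(t)/t$. Letting $t\uparrow R$ gives the lower bound $\Lambda\rho$, including when $\Lambda=\infty$. ■
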